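# Planar $p$-dispersion-sum problems: a quasi-polynomial approximation scheme, and hardness for exponents other than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $p$-dispersion-sum problem (PDSP) in the plane, in which $p$ of $n$ given points are chosen to maximize the sum of the $r$-th powers of their distances, for a fixed rational $r\in(0,2]$. We show that a $(1-\varepsilon)$-optimal selection can be found in time $2^{O(\log^6(n/\varepsilon))}$ plus a polynomial in the input length. We then prove that the planar problem is NP-hard for every $r\neq1$. For $r\notin\{1,2\}$, a quasi-polynomial running time cannot be avoided: there is no fully polynomial approximation scheme unless FPT = W[1], and the Exponential Time Hypothesis (ETH) rules out time $2^{O(\log^{1+c}(n/\varepsilon))}$ for some $c>0$. For these exponents, and assuming ETH, solving the problem to inverse polynomial accuracy is therefore neither polynomial nor NP-hard.

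**Keywords** Combinatorial optimization · $p$-dispersion problem · approximation schemes · computational complexity

## 1 Introduction

Choosing a few well-spread elements from a large collection is a basic task in location science and data analysis. Its most studied model is the max-sum model of Kuby (1987), also called the $p$-dispersion-sum or remote-clique problem. Martí et al. (2022) survey its applications and solution methods.

Let $v_1,\dots,v_n\in\mathbb R^s$ be given locations, let $r\in(0,2]$, and let $Q=[q_{ij}]$ with $q_{ij}=\|v_i-v_j\|^r$, where $\|\cdot\|$ is the Euclidean norm. Following Spiers, Bui and Loxton (2022), we consider

$$\max\ \tfrac12\langle Qx,x\rangle\quad\text{s.t.}\quad \sum_{i=1}^n x_i=p,\qquad x\in\{0,1\}^n. \tag{PDSP}$$

Early exact methods used linear reformulations (Kuo et al., 1993) or combinatorial branch and bound (Pisinger, 2006). Spiers et al. (2022) observed that $Q$ is conditionally negative definite for every $r\in(0,2]$, and built an exact cutting plane method on this fact. Their method solves random Euclidean instances with two thousand points in seconds when $s=2$, but it deteriorates quickly as $s$ grows. This raises a question about the model itself: how hard is (PDSP) when the points have only two coordinates?

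Hardness is well understood when $s$ is part of the input (Cevallos et al., 2016; Eremeev et al., 2019). Fekete and Meijer (2004) asked for a hardness result in fixed dimension, and Cevallos, Eisenbrand and Morell (2018) gave one for $r=2$ and $s=3$. We know of no published hardness result in the plane for any $r\in(0,2]$. For the related problem of minimizing Riesz energy, Emmerich (2026a, 2026b) gave a polynomial algorithm on the line and proved NP-hardness in the plane for the inverse square kernel.

On the algorithmic side, Ravi et al. (1994) solved the case $r=s=1$ exactly. Polynomial-time approximation schemes are known for all distances of negative type (Cevallos et al., 2016) and for powers $r\ge1$ of doubling metrics (Cevallos et al., 2018). Their running times are exponential in $1/\varepsilon$. For $r=2$ in fixed dimension, the pseudo-polynomial algorithm of Eremeev et al. (2019) gives a fully polynomial scheme (FPTAS) after rounding.

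This paper shows that the planar problem has an unusual, intermediate complexity. For rational points and a fixed rational exponent, the resulting picture is as follows. Running times omit polynomial dependence on the input length.

| Exponent | Exact solution | $(1-\varepsilon)$-approximation |
|---|---|---|
| $0<r<1$ or $1<r<2$ | NP-hard, and W[1]-hard in $p$ | possible in time $2^{O(\log^6(n/\varepsilon))}$; under ETH, impossible in time $2^{O(\log^{1+c}(n/\varepsilon))}$ |
| $r=1$ | not addressed here | possible in time $2^{O(\log^6(n/\varepsilon))}$ |
| $r=2$ | NP-hard | FPTAS (previously known) |

The algorithm rests on the subharmonicity of $\|z\|^r$ in the plane. Björck (1956) used this property to show that continuous maximizers concentrate on the boundary of their domain. We use a quantitative version to prove that every optimal selection can be split by a curve with a very short description. The remaining tools are adapted from planar separators (Lipton and Tarjan, 1979), multipole expansions (Greengard and Rokhlin, 1987) and the trimming of dynamic programs (Ibarra and Kim, 1975).

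The lower bound shows that small displacements of points along a line of sites can simulate an arbitrary quadratic objective. Encoding spins by local choices of points also appears in Emmerich (2026b), and producing couplings through auxiliary variables follows the mediator gadgets of Oliveira and Terhal (2008). The difficulty here is that all pairs of sites interact strongly, so the unwanted interactions must be cancelled almost exactly.

In Section 2 we establish the separator property and derive the approximation scheme in Theorem 1. In Section 3 we prove the lower bounds in Theorem 2 and the intermediate complexity in Corollary 1. Section 4 concludes the paper.

## 2 Separator Methodology

Throughout, $r$ is a fixed rational, and $c$, $C$ and implied constants depend only on $r$. We assume $2\le p\le n$ and $0<\varepsilon<1$. Let $V$ be the collection of given points. For $S\subset V$, define

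$$f(S):=\sum_{\{v,w\}\subset S}\|v-w\|^r,\qquad U_S(z):=\sum_{v\in S}\|z-v\|^r .$$

We first round the instance. If $V$ has diameter $d_0>0$, the optimal value is at least $d_0^r$. Moving each point by at most $\theta d_0$, with $\theta\le 1$, changes the value of any selection by at most $Cn^2\theta^{\min\{r,1\}}d_0^r$. Choose $\theta=(\varepsilon/n)^{O(1)}$ so that this is at most $\varepsilon d_0^r/4$. Move the points to distinct nodes of a grid with spacing about $\theta d_0/n$, and rescale. We may then assume that $V$ consists of distinct points of $\{1,\dots,\Delta\}^2$, where $\Delta=(n/\varepsilon)^{O(1)}$, and it suffices to achieve additive error $\varepsilon/4$. Set

$$L:=\lceil\log_2(n\Delta/\varepsilon)\rceil,\qquad \Omega:=[\tfrac12,\Delta+\tfrac12]^2 .$$

Fix an optimal selection $S^*$ of the rounded instance. Write $B(z,\rho)$ for a closed disc, and call $B(z,2\rho)$ its *double*. We use three notions.

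- A disc is *pure* if the points of $V$ inside it are all selected in $S^*$ or all unselected.
- A disc is *admissible* if its centre lies in $\frac1{100}\mathbb Z^2$ within distance 1 of $\Omega$, and its radius is a positive multiple of $\frac1{100}$ not exceeding $2\Delta$.
- A disc is *good* if it is admissible and its double is pure.

Suppose $z\in\Omega$, $\rho\le\Delta$ and $B(z,3\rho)$ is pure. Then $B(z,\rho)$ lies in the interior of a good disc. To see this, first increase $\rho$ to $1/8$ if necessary, noting that a disc of radius $3/8$ contains at most one point of $V$. Then round the centre and increase the radius by between $\frac1{100}$ and $\frac2{100}$.

We begin with the analytic fact behind the method.

**Lemma 1.** *Let $u=U_A$ for a nonempty finite set $A$. Let $z_0\in\mathbb R^2$, $\rho>0$ and $G:=\max_{\|z-z_0\|=\rho}u(z)-u(z_0)$. Then*

$$G\ge\frac{r^2\rho^2}{4}\sum_{a\in A}(\rho+\|a-z_0\|)^{r-2},\qquad G\ge c\max_{\|z-z_0\|\le4\rho}|u(z)-u(z_0)|.$$

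*Proof.* By scaling, take $z_0=0$ and $\rho=1$, and put $g=\sum_{a\in A}(1+\|a\|)^{r-2}$. The distributional Laplacian of $\|z-a\|^r$ is $r^2\|z-a\|^{r-2}$. On the unit disc this is at least $r^2(1+\|a\|)^{r-2}$. Hence $u(z)-r^2g\|z\|^2/4$ is subharmonic there, and the mean value inequality gives $G\ge r^2g/4$.

On the disc $\|z\|\le4$, the function $\|z-a\|^r-\|a\|^r$ is within $C(1+\|a\|)^{r-2}$ of a linear function. This follows from Taylor's theorem if $\|a\|>8$, and holds with the zero function otherwise. Summing over $a$, there is a vector $b$ with

$$|u(z)-u(0)-\langle b,z\rangle|\le Cg,\qquad \|z\|\le4.$$

Therefore $\|b\|\le G+Cg$, and $|u(z)-u(0)|\le4G+5Cg\le(4+20C/r^2)G$. ∎

**Lemma 2.** *Every point $z\in\Omega\setminus V$ is joined to $\partial\Omega$ by a polygonal path in $\Omega\setminus V$ that is covered by $O(L)$ good discs.*

*Proof.* Let $v$ be a point of $S^*$ nearest to $z$, and put $d=\|z-v\|$. The open disc of radius $d$ about $z$ contains no selected point. Let $z_j$ be the point of the segment $zv$ at distance $d_j=(3/4)^jd$ from $v$. The disc $B(z_j,d_j/4)$ contains $z_{j+1}$, and $B(z_j,3d_j/4)$ is pure. Thus $O(L)$ of these discs, together with $B(v,1/8)$, cover the segment.

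Now let $u=U_{S^*\setminus\{v\}}$. Exchanging $v$ for an unselected point cannot improve $S^*$, so

$$u(w)\le u(v),\qquad \forall w\in V\setminus S^*. \tag{1}$$

Let $y_1$ maximize $u$ on the circle of radius $1/8$ about $v$, and write $\gamma_j=u(y_j)-u(v)$. Lemma 1 gives $\gamma_1\ge c\Delta^{r-2}$.

Given $y_j\in\Omega$ with $\gamma_j>0$, let $4\rho_j$ be its distance from the closed set $\{u\le u(v)\}$. Let $y_{j+1}$ maximize $u$ on the circle of radius $\rho_j$ about $y_j$. By (1), the disc $B(y_j,3\rho_j)$ is pure. The function $u$ drops by $\gamma_j$ somewhere in $B(y_j,4\rho_j)$, so Lemma 1 gives

$$\gamma_{j+1}\ge(1+c)\gamma_j .$$

Since $u\le n(2\Delta)^r$ on $\Omega$, the sequence leaves $\Omega$ after $O(L)$ steps.

Stop the path $z,v,y_1,y_2,\dots$ when it first meets $\partial\Omega$. It is covered by the interiors of $O(L)$ good discs, so a small perturbation makes it avoid $V$. ∎

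These paths give balanced separators for every subset of the points.

**Proposition 1.** *Let $W\subset V$ with $|W|\ge5$. There are $O(L)$ good discs and a partition of $W$ into two parts, each of size at most $4|W|/5$, such that every segment joining the two parts meets one of the discs.*

*Proof.* Divide $\Omega$ into unit cells centred at the integer points. For each vertex $a$ of this grid, take the path of Lemma 2, or the trivial path if $a\in\partial\Omega$. Continue it along $\partial\Omega$ to a fixed corner, and call the result $\pi_a$. For a grid edge $e=ab$, let $R_e$ be the set of points of $W$ around which the closed curve formed by $\pi_a$, $e$ and $\pi_b$ has odd winding number.

If $e\subset\partial\Omega$, then $R_e$ is $\emptyset$ or $W$. For a cell $Z$, each path occurs twice among the curves of its four edges. The symmetric difference of the four sets $R_e$ is therefore $W\cap Z$, which has at most one point.

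Suppose that no $R_e$ has size between $|W|/5$ and $4|W|/5$. Let $R_e'$ be the smaller of $R_e$ and $W\setminus R_e$. For each cell $Z$, the symmetric difference of the four sets $R'_e$ is $W\cap Z$ or its complement. It has fewer than $4|W|/5$ points, so it is $W\cap Z$.

Now take the symmetric difference over all cells. Interior edges occur twice, and boundary edges have $R_e'=\emptyset$. We obtain $\emptyset=W$, which is a contradiction.

Hence some $R_e$ has the required size. A segment joining $R_e$ to $W\setminus R_e$ meets the corresponding closed curve, and it does so in the interior of $\Omega$. That part of the curve consists of two paths from Lemma 2 and one unit edge, so it is covered by $O(L)$ good discs. ∎

We say that a family of admissible discs *separates* $W_1$ from $W_2$ if no double contains a point of $W_1\cup W_2$, and every segment joining $W_1$ to $W_2$ meets one of the discs. The next result shows that little information crosses such a family. It does not require the discs to be good. Put $\tau:=\varepsilon/(16n^6)$.

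**Lemma 3.** *Suppose that $O(L)$ admissible discs separate $W_1\subset V$ from $W_2\subset V$. The subsets of $W_1$ can be divided into $2^{O(L^5)}$ classes such that any $X,X'$ in the same class satisfy*

$$|U_X(z)-U_{X'}(z)|\le\tau,\qquad\forall z\in W_2.$$

*Proof.* Let $d(w)$ be the distance from $w\in W_1$ to the nearest centre. Then $1/50\le d(w)\le C\Delta$. For $z\in W_2$, the segment $wz$ meets some disc $B(o,\rho)$ of the family, and $\|w-o\|>2\rho$. Hence

$$\|w-z\|\ge\|w-o\|-\rho\ge d(w)/2 .$$

Group the points of $W_1$ by their nearest centre, by the integer $j$ with $2^j\le d(w)<2^{j+1}$, and by the cell of a grid of side $2^j/16$ that contains them. There are $O(L^2)$ groups. Choose a point $w_0$ in a group and put $R=2^j/8$. The group lies in $B(w_0,R)$, and $\|z-w_0\|\ge4R$ for all $z\in W_2$.

In complex notation, let $\omega=(w-w_0)/R$ and $\zeta=-R/(z-w_0)$. Then $|\omega|\le1$, $|\zeta|\le1/4$, and

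$$|z-w|^r=|z-w_0|^r\sum_{a,b\ge0}\binom{r/2}{a}\binom{r/2}{b}\zeta^a\bar\zeta^{\,b}\,\omega^a\bar\omega^{\,b}.$$

The binomial coefficients have modulus at most 1. Truncating at $a+b\le CL$ therefore causes an error of at most $\tau/(4n)$ for each point $w$.

Up to a total error $\tau/4$, the potential $U_X$ on $W_2$ is thus a linear function of the moments $\sum_w\omega^a\bar\omega^b$, where the sum runs over the points of $X$ in one group. There are $O(L^4)$ moments. Each has modulus at most $n$, and its coefficient has modulus at most $(2\Delta)^r$. Classifying the sets $X$ by these moments, rounded to $O(L)$ bits each, proves the lemma. ∎

We now describe the algorithm. Replace each $q_{ij}$ by a rational within $\tau/n$ of it, and denote the resulting functions by $\tilde f$ and $\tilde U$. In a recursive call, $W$ contains the points to be decided, $Y$ contains those being decided in other calls, and $F$ contains those already fixed as selected.

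> **Algorithm 1:** $\mathrm{List}(W,Y,F)$.
>
> 1. If $|W|\le4$, return all subsets of $W$.
> 2. For every family of at most $CL$ admissible discs, and every way of marking some of them, do the following.
>    - Let $W_0$ be the points of $W$ in the doubles, and $X_0$ those in the doubles of marked discs.
>    - Look for a partition of $W\setminus W_0$ into sets $W_1,W_2$ of size at most $4|W|/5$ that are separated by the family. If there is none, go to the next choice.
>    - Record $X_0\cup X_1\cup X_2$ as a candidate for all $X_1\in\mathrm{List}(W_1,Y\cup W_2,F\cup X_0)$ and $X_2\in\mathrm{List}(W_2,Y\cup W_1,F\cup X_0)$.
> 3. Scan the candidates $X$ in decreasing order of $\tilde f(X\cup F)$. Keep $X$ unless a set $X'$ already kept has $|X'|=|X|$ and $|\tilde U_X(z)-\tilde U_{X'}(z)|\le3\tau$ for all $z\in Y$.
> 4. Return the sets kept.

The partition in Step 2 can be found in polynomial time. Join two points of $W\setminus W_0$ when their segment avoids all the discs, and solve a subset sum problem on the sizes of the connected components.

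**Theorem 1.** *Fix a rational $r\in(0,2]$. For rational points in the plane, a $(1-\varepsilon)$-optimal solution of (PDSP) can be computed in time $2^{O(\log^6(n/\varepsilon))}$ plus a polynomial in the input length.*

*Proof.* We first bound the running time. The recursion has depth $O(\log n)$, and Step 2 makes $2^{O(L^2)}$ choices, so there are $2^{O(L^3)}$ calls.

In any call, $Y$ is a union of $O(\log n)$ sets, each separated by $O(L)$ admissible discs from a superset of $W$. Apply Lemma 3 to each of these sets. Two candidates with the same cardinality and the same classes have rounded potentials within $3\tau$ on $Y$, so Step 3 keeps at most one of them. Every returned list therefore has size $2^{O(L^6)}$, and the time bound follows.

Now we prove correctness. Call $(W,Y,F)$ *consistent* if $F=S^*\setminus(W\cup Y)$. In a consistent call, one choice in Step 2 consists of the discs of Proposition 1, marked when their doubles contain a selected point. For this choice a partition exists, $X_0=S^*\cap W_0$, and both recursive calls are consistent. Following these choices from the root gives a binary tree with at most $n^5$ nodes.

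We claim that a node of this tree with $t$ nodes in its subtree returns a set $X$ with $|X|=|S^*\cap W|$ and

$$\tilde f(X\cup F\cup Z)\ge\tilde f((S^*\cap W)\cup F\cup Z)-3n\tau t,\qquad\forall Z\subset Y. \tag{2}$$

This is clear at a leaf. At an internal node, let $X_1$ and $X_2$ be the sets supplied by the two children. Replace $S^*\cap W_1$ by $X_1$, using (2) with $Z\cup(S^*\cap W_2)$. Then replace $S^*\cap W_2$ by $X_2$, using (2) with $Z\cup X_1$. The candidate $X=X_0\cup X_1\cup X_2$ loses at most $3n\tau(t-1)$.

If Step 3 discards $X$ in favour of $X'$, then

$$\tilde f(X'\cup F\cup Z)-\tilde f(X\cup F\cup Z)\ge\sum_{z\in Z}\big(\tilde U_{X'}(z)-\tilde U_X(z)\big)\ge-3n\tau .$$

This proves the claim. The set of cardinality $p$ returned by $\mathrm{List}(V,\emptyset,\emptyset)$ therefore has value at least $f(S^*)-3n^6\tau-n\tau\ge f(S^*)-\varepsilon/4$. ∎

## 3 Hardness Results

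We now reduce the clique problem to planar (PDSP). Let $0<r<2$ and put $\alpha:=2-r$. Suppose one point is selected near each of several collinear sites $t_b$. Small displacements $y_b$ of these points then interact through the kernel $|t_b-t_{b'}|^{-\alpha}$. We first show that this kernel can simulate a general quadratic problem, and then realize the displacements in the plane.

Two inequalities are needed. The first is a quantitative form of conditional negative definiteness, of a kind familiar from interpolation theory (Ball, 1992).

**Lemma 4.** *Let the real numbers $t_b$ be at least $\rho$ apart, and let $\sum_b\mu_b=0$. Then*

$$I(\mu):=-\sum_{b<b'}\mu_b\mu_{b'}|t_b-t_{b'}|^r\ge c\rho^r\sum_b\mu_b^2 .$$

*Proof.* Let $\chi_{u,\ell}(t)=\max\{0,1-|t-u|/\ell\}$. By scaling,

$$\int_0^\infty\ell^{r-2}\int_{\mathbb R}\big(\chi_{u,\ell}(t)-\chi_{u,\ell}(t')\big)^2du\,d\ell=c_r|t-t'|^r,$$

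where $0<c_r<\infty$ because $0<r<2$. Since $\sum_b\mu_b=0$, it follows that

$$c_rI(\mu)=\int_0^\infty\ell^{r-2}\int_{\mathbb R}\Big(\sum_b\mu_b\chi_{u,\ell}(t_b)\Big)^2du\,d\ell .$$

For $\ell<\rho/2$ the summands have disjoint supports in $u$, so the inner integral equals $\frac{2\ell}3\sum_b\mu_b^2$. Integrating over this range gives the result. ∎

The second inequality lets us force a row of equally spaced sites to move together. For $w,Y\in\mathbb R^{K+1}$, define$$\mathcal L_w(Y):=-\sum_{0\le a<a'\le K}w_aw_{a'}|a-a'|^{-\alpha}(Y_a-Y_{a'})^2 .$$

**Lemma 5.** *If $K\ge1$ and $w_a=(-1)^a\binom Ka$, then $\mathcal L_w(Y)\ge c\,4^{-K}\sum_{a<K}(Y_{a+1}-Y_a)^2$.*

*Proof.* Fix $q\in(0,1)$, and let $E=[q^{|a-a'|}]$ and $u=Ew$. We first show that

$$(-1)^au_a\ge(1-q)^K. \tag{3}$$

Let $Z$ be a random variable on $[0,1]$ with density $a(1-z)^{a-1}$, or $Z=1$ if $a=0$. Then $\mathbb EZ^j=1/\binom{a+j}j$, and so

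$$\sum_{j\ge0}\binom K{a+j}(-q)^j=\binom Ka\,\mathbb E(1-qZ)^{K-a}.$$

For $a<K$ we have $(1-qZ)^{K-a}\ge(1-Z)^{K-a}+((1-q)Z)^{K-a}$. The sum is then at least $\frac aK\binom Ka+(1-q)^{K-a}$. For $a=K$ it equals $\frac aK\binom Ka$. The symmetric bounds hold for $\sum_{j\ge0}\binom K{a-j}(-q)^j$. Adding the two sums and subtracting their common term $\binom Ka$ gives (3).

Write $\circ$ for the entrywise product. For any symmetric matrix $A$,

$$\langle A(v\circ Y),v\circ Y\rangle=\sum_av_a(Av)_aY_a^2-\sum_{a<a'}A_{aa'}v_av_{a'}(Y_a-Y_{a'})^2 .$$

The matrix $E$ is positive definite, and $E^{-1}$ is tridiagonal with off-diagonal entries $-q/(1-q^2)$. Apply the identity to $(E,w)$ and to $(E^{-1},u)$ in the inequality

$$\langle E(w\circ Y),w\circ Y\rangle+\langle E^{-1}(u\circ Y),u\circ Y\rangle\ge2\langle w\circ Y,u\circ Y\rangle .$$

The sums $\sum_aw_au_aY_a^2$ cancel, and (3) yields

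$$-\sum_{a<a'}w_aw_{a'}q^{|a-a'|}(Y_a-Y_{a'})^2\ge q(1-q)^{2K}\sum_{a<K}(Y_{a+1}-Y_a)^2 .$$

Finally, put $q=e^{-\xi}$ and integrate against $\xi^{\alpha-1}d\xi/\Gamma(\alpha)$, using

$$t^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-\xi t}\xi^{\alpha-1}d\xi. \tag{4}$$

On the right-hand side, keep only the range $1\le\xi\le2$. ∎

We now define the sites. Consider a graph with $N$ vertices and at least one edge, and a clique size $\kappa$ with $2\le\kappa\le N$. Let $k=2^h$ be the least power of two with $k\ge\kappa(\kappa+1)/2$, and let $K=hk$. For integer constants $C_1$ and $C_2$, set

$$\sigma=2^{-k^{C_1}},\qquad\rho=2^{-k^{C_2}},\qquad\sigma_\ell=\sigma^{\ell-1},\qquad z_i=\sum_{\ell=1}^hi_\ell\sigma_\ell\quad(i\in\{0,1\}^h).$$

*Block* $i$ consists of the sites $b=(i,a)$, $0\le a\le K$, located at $t_b=z_i+a\rho$. We order the blocks lexicographically, which is their order on the line.

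**Proposition 2.** *Let $C_1$ be sufficiently large, and let $C_2$ be sufficiently large in terms of $C_1$. One can compute in polynomial time nonempty sets $\mathcal Y_b\subset\mathbb Q$ of size $N^{O(1)}$ and functions $\varphi_b:\mathcal Y_b\to\mathbb Q$ with the following property. With $\eta=\rho^{2K}/(8N)$, the minimum of*

$$\mathcal E(y):=\sum_{b<b'}|t_b-t_{b'}|^{-\alpha}y_by_{b'}+\sum_b\varphi_b(y_b),\qquad y_b\in\mathcal Y_b,$$

*is at most $\eta$ if the graph has a $\kappa$-clique, and at least $3\eta$ otherwise. All $|y_b|$ and $|\varphi_b(y_b)|$ are at most $2^{k^{O(1)}}N^{O(1)}$.*

*Proof.* **Step 1: a quadratic problem.** Number the vertices $0,\dots,N-1$. For $1\le a\le\kappa$, take a variable $X_a\in\{0,\dots,N-1\}$. For $a<a'$, take a variable $X_{aa'}\in\{u+Nv: u\text{ is adjacent to }v\}$. The minimum of

$$\Theta=\sum_{a<a'}(X_{aa'}-X_a-NX_{a'})^2$$

is 0 if there is a $\kappa$-clique, and at least 1 otherwise. Add dummy variables fixed at 0, and rename all the variables $Y_i$, $i\in\{0,1\}^h$. Then $0\le Y_i<N^2$ and

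$$\frac{\Theta(Y)}{2N}=\sum_{i<j}A_{ij}Y_iY_j+\sum_iA_{ii}Y_i^2,\qquad |A_{ij}|\le1\ \ (i<j).$$

**Step 2: a polynomial for each block.** The construction depends on parameters $x=(x_{ij})_{i<j}$. For the estimates we allow these to be complex, with $|x_{ij}|<3$. For each level $\ell$, define the bilinear form

$$\langle g,g'\rangle_\ell=\frac1{\Gamma(\alpha)}\int_0^\infty g(\xi)g'(\xi)\,\xi^{2k(\ell-1)+\alpha-1}e^{-\xi}d\xi .$$

It is an inner product on real polynomials. Its values on monomials of degree at most $k$ are rationals with $k^{O(1)}$ bits.

Let $\mathcal P$ be the span of $\xi,\dots,\xi^{k-1}$, and let $g_\ell$ be $1+\xi^k$ minus its orthogonal projection onto $\mathcal P$. Let $\nu(i,\ell)\in\{1,\dots,k/2\}$ be one plus the integer with binary digits $i_{\ell+1},\dots,i_h$. Define

$$g_{i,\ell}(\xi)=g_\ell(\xi)+\xi^{\nu(i,\ell)}\quad\text{if }i_\ell=0,\qquad g_{j,\ell}(-\xi)=g_\ell(\xi)+\hat g_{j,\ell}(\xi)\quad\text{if }j_\ell=1 .$$

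Here $\hat g_{j,\ell}\in\mathcal P$ is determined by its products with the monomials of $\mathcal P$. We require

$$\langle\xi^{\nu(i,\ell)},\hat g_{j,\ell}\rangle_\ell=x_{ij}-\langle g_\ell,g_\ell\rangle_\ell$$

for each $i$ that first differs from $j$ at level $\ell$, and set the remaining products to zero. These indices $i$ have distinct values of $\nu(i,\ell)$, so the conditions are compatible.

Since $k$ is even, every $g_{i,\ell}$ is monic of degree $k$ and has constant term 1. Its coefficients are affine in $x$ and are bounded by $2^{k^{O(1)}}$, independently of $C_1$ and $C_2$. If $i<j$ first differ at level $\ell$, then

$$\langle g_{i,\ell}(\xi),g_{j,\ell}(-\xi)\rangle_\ell=x_{ij}. \tag{5}$$

Now define monic polynomials of degree $K$, and their couplings, by

$$P_i(\xi)=\prod_{m=1}^h\sigma_m^{-k}g_{i,m}(\sigma_m\xi),\qquad G^0_{ij}=P_i(\partial_z)P_j(\partial_{z'})(z'-z)^{-\alpha}\Big|_{z=z_i,\,z'=z_j}.$$

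By (4),

$$G^0_{ij}=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-\xi(z_j-z_i)}P_i(\xi)P_j(-\xi)\,\xi^{\alpha-1}d\xi .$$

Suppose $i<j$ first differ at level $\ell$, so that $z_j-z_i=\sigma_\ell(1+O(\sigma))$. Replace $\xi$ by $\xi/\sigma_\ell$. The factors of $P_i$ with $m<\ell$ are then dominated by their leading terms, and those with $m>\ell$ by their constant terms. More precisely, with $\pi_\ell=\sigma_\ell^{-k\ell}\prod_{m>\ell}\sigma_m^{-k}$, the coefficients of

$$\pi_\ell^{-1}P_i(\xi/\sigma_\ell)-\xi^{k(\ell-1)}g_{i,\ell}(\xi)$$

are bounded by $\sigma2^{k^{O(1)}}$, and the same holds for $j$. Using (5), we obtain

$$G^0_{ij}=\theta_{ij}\big(x_{ij}+O(\sigma2^{k^{O(1)}})\big),\qquad\theta_{ij}:=\pi_\ell^2\sigma_\ell^{-\alpha}\ge1, \tag{6}$$

where the exponent in the error term does not depend on $C_1$ or $C_2$.

**Step 3: the energy of the blocks.** From now on, $M$ denotes a quantity of the form $\sigma^{-k^{O(1)}}$ that does not depend on $C_2$ and may change from line to line. Define $w_i=(w_{i,a})_a$ by

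$$\sum_{a=0}^Kw_{i,a}X^a=\rho^KP_i\big((X-1)/\rho\big).$$

Since $P_i$ is monic and $K$ is even, $w_{i,a}=(-1)^a\binom Ka+O(M\rho)$. In particular, $w_{i,a}\ne0$. If $\nabla\psi(z)=(\psi(z+\rho)-\psi(z))/\rho$, then

$$\sum_aw_{i,a}\,\psi(z+a\rho)=\rho^KP_i(\nabla)\psi(z). \tag{7}$$

Write $y_{i,a}=w_{i,a}(Y_i+e_{i,a})$, where $e_{i,0}=0$, and consider

$$\mathcal E_0=\tfrac12\rho^{-\alpha}\sum_i\mathcal L_{w_i}(e_i)+\sum_{\substack{b<b'\\ \text{in different blocks}}}|t_b-t_{b'}|^{-\alpha}y_by_{b'} .$$

The form $\mathcal L_w$ is unchanged by adding a constant to all coordinates of its argument. Expanding $\mathcal L_{w_i}(Y_i+e_i)$ therefore shows that $\mathcal E_0$ differs from $\sum_{b<b'}|t_b-t_{b'}|^{-\alpha}y_by_{b'}$ only by multiples of the squares $y_b^2$.

In terms of $Y$ and $e=(e_{i,a})_{a\ge1}$, write

$$\mathcal E_0=\sum_{i<j}G_{ij}Y_iY_j+e^{\mathsf T}FY+\tfrac12e^{\mathsf T}He .$$

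Distinct blocks are at least $\sigma_h/2$ apart, so the derivatives of the kernel between them, up to order $2K+1$, are bounded by $M$. Applying (7) in two variables and in one variable gives, respectively,

$$G_{ij}=\rho^{2K}\big(G^0_{ij}+O(M\rho)\big),\qquad\|F\|\le M\rho^K .$$

Moreover, $\rho^\alpha H=H_0+O(M\rho^{\min\{\alpha,1\}})$, where $H_0$ is the block diagonal matrix of the forms in Lemma 5, restricted to $e_{i,0}=0$. By that lemma, the eigenvalues of $H_0$ lie between $2^{-O(K)}$ and $2^{O(K)}$. For large $C_2$, it follows that

$$\|H\|\le M\rho^{-\alpha},\qquad\|H^{-1}\|\le M\rho^\alpha,$$

and that $H$ is positive definite when $x$ is real.

**Step 4: choosing the parameters.** For real $x$ and fixed $Y$, the form $\mathcal E_0$ is minimized at $e^*=-H^{-1}FY$. The coefficient of $Y_iY_j$ in the minimum is

$$\tilde G_{ij}(x)=G_{ij}-(F^{\mathsf T}H^{-1}F)_{ij}.$$

The second term is $O(M\rho^{2K+\alpha})$. By (6), choosing first $C_1$ and then $C_2$ large gives

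$$\tilde G_{ij}(x)=\rho^{2K}\theta_{ij}\big(x_{ij}+\beta_{ij}(x)\big),\qquad|\beta_{ij}(x)|\le\frac1{10k^2},$$

where $\beta_{ij}$ is holomorphic on the polydisc $|x_{ij}|<3$.

By Cauchy's estimate, the partial derivatives of $\beta_{ij}$ are at most $1/(10k^2)$ in modulus on the real cube $|x_{ij}|\le2$. Hence

$$x\mapsto\big(A_{ij}/\theta_{ij}-\beta_{ij}(x)\big)_{i<j}$$

maps this cube into itself, with Lipschitz constant at most $1/10$ in the maximum norm. Its fixed point satisfies $\tilde G_{ij}=\rho^{2K}A_{ij}$. Polynomially many iterations, with polynomially many bits of precision, produce a rational $x$ such that

$$|\tilde G_{ij}(x)-\rho^{2K}A_{ij}|\le\frac{\rho^{2K}}{100k^2N^5},\qquad\forall i<j .$$

Fix this $x$. Define $\mathcal E$ by adding to $\mathcal E_0$ the terms $\big(\rho^{2K}A_{ii}+\frac12(F^{\mathsf T}H^{-1}F)_{ii}\big)Y_i^2$. Since $Y_i=y_{i,0}/w_{i,0}$, the function $\mathcal E$ has the form required in the proposition. Completing the square gives

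$$\Big|\mathcal E-\rho^{2K}\frac{\Theta(Y)}{2N}-\tfrac12(e-e^*)^{\mathsf T}H(e-e^*)\Big|\le\frac{\rho^{2K}}{100N}. \tag{8}$$

**Step 5: finite sets.** Let $\mathcal Y_{i,0}$ consist of the numbers $w_{i,0}Y_i$, where $Y_i$ ranges over its values from Step 1. Let $\tau_0$ be a power of two within a factor 2 of $\rho^{K+3\alpha/4}/N$. For $a\ge1$, let $\mathcal Y_{i,a}$ consist of the numbers $w_{i,a}(Y_i+m\tau_0)$, with the same values $Y_i$ and integers $|m|\le N^3$.

If there is no clique, then (8) and the positivity of $H$ give $\mathcal E\ge0.49\rho^{2K}/N$ for every choice.

If there is a clique, take $Y$ with $\Theta(Y)=0$. The entries of $e^*$ are bounded by $M\rho^{K+\alpha}N^2\le N^3\tau_0$, so they can be rounded to the available multiples of $\tau_0$. The quadratic term in (8) is then at most $M\rho^{-\alpha}\tau_0^2\le\rho^{2K}/(20N)$. Thus $\mathcal E\le0.06\rho^{2K}/N$.

Rounding the values of $\varphi_b$ to rationals, with total error at most $\rho^{2K}/(100N)$, completes the proof. ∎

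It remains to realize the functions $\varphi_b$ geometrically. We do so by moving each point very slightly towards or away from an *anchor*, a point that every optimal solution selects. An anchor at distance $d$ creates a gradient of size $rd^{r-1}$. This is large for a distant anchor when $r>1$, and for a nearby anchor when $r<1$. The construction has no counterpart at $r=1$.

**Proposition 3.** *Fix a rational $r\in(0,2)$ with $r\ne1$. From the graph and $\kappa$ one can compute in polynomial time a planar instance of (PDSP) with rational points, $n=N^{O(1)}$ and $p=\kappa^{O(1)}$, together with rationals $\vartheta>0$ and $\varepsilon\ge2^{-\kappa^{O(1)}}N^{-O(1)}$. The optimal value is at least $\vartheta$ if there is a $\kappa$-clique, and less than $(1-\varepsilon)\vartheta$ otherwise.*

*Proof.* Apply Proposition 2. Let $T=2^{k^{O(1)}}N^{O(1)}$ bound $1/\eta$, $1/\rho$, all $|y_b|$ and $|\varphi_b(y_b)|$, and the number of points used below. The parameters $\delta$, $\lambda$ and $\Lambda$ will be powers of $T$ with constant exponents. In the error terms, the exponent of $T^{O(1)}$ does not depend on these parameters.

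For an integer $m\ge1$ and weights $\psi_j$ at positions $t_j$ on the line, the *weighted problem* is to maximize

$$\sum_{j\in J}\psi_j+\sum_{\{j,j'\}\subset J}|t_j-t_{j'}|^r,\qquad|J|=m .$$

**Case $r>1$.** Let $m$ be the number of sites. For each site $b$ and each $y\in\mathcal Y_b$, take the position $t=t_b+\delta y$ with weight

$$\psi=-\sum_{b'\ne b}|t-t_{b'}|^r-r(r-1)\delta^2\varphi_b(y).$$

Put $c_0=-\sum_{b<b'}|t_b-t_{b'}|^r$. A selection with $1+\mu_b$ points at each site $b$ has weighted value $c_0-I(\mu)+O(\delta T^{O(1)})$. By Lemma 4, for small $\delta$ an optimal selection has one point at each site. For such a selection, Taylor's theorem gives the weighted value

$$c_0-r(r-1)\delta^2\mathcal E(y)+O(\delta^3T^{O(1)}). \tag{9}$$

Fix $\delta$ so that the error is much smaller than $\delta^2\eta$.

Now place an anchor at $(0,-\Lambda)$, and lift each weighted position to the point $(t,\zeta)$ near the axis that satisfies

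$$\|(t,\zeta+\Lambda)\|^r=\Lambda^r+\psi. \tag{10}$$

Then $|\zeta|\le T^{O(1)}\Lambda^{1-r}$. Set $p=m+1$. A selection without the anchor has value at most $T^{O(1)}$. A selection with the anchor has value $m\Lambda^r$ plus its weighted value, up to an error $T^{O(1)}\Lambda^{1-r}$. For large $\Lambda$, the optimum contains the anchor, and this error is also much smaller than $\delta^2\eta$.

**Case $r<1$.** Extend each block to the positions $o_b=(z_i+a\rho,0)$ with $-R\le a\le R$, where $R\ge2K$ is an integer of size $K^{O(1)}$ chosen below. The added positions receive $\mathcal Y_b=\{0\}$ and $\varphi_b=0$. Place an anchor $a_b=o_b-(\lambda,0)$ beside every position, and set $p=2k(2R+1)$. Define

$$\Psi_b(v)=\sum_{b'}\|v-a_{b'}\|^r+\sum_{b'\ne b}\|v-o_{b'}\|^r .$$

For each $y\in\mathcal Y_b$, create a point $v=o_b+(\zeta,\delta y)$, with $\zeta$ chosen so that

$$\Psi_b(v)=\Psi_b(o_b)-r\delta^2\varphi_b(y). \tag{11}$$

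We choose first $\lambda$ and then $\delta$ sufficiently small. The points $a_{b'}$ and $o_{b'}$ all lie on the horizontal axis, so at $\zeta=0$ the two sides of (11) differ by at most $\delta^2T^{O(1)}\lambda^{-2}$. For $|\zeta|\le\lambda/2$, the derivative of the left side in $\zeta$ is at least $c\lambda^{r-1}-T^{O(1)}\ge1$. Hence (11) has a solution with $|\zeta|\le\delta^{3/2}$. At the added positions, the solution is $\zeta=0$.

We show in three stages that an optimal selection contains every anchor and one further point at each position.

First, all blocks contain equally many selected points. Suppose the blocks with a given prefix of length $\ell-1$ together contain their proportional share. Suppose also that the two halves of this group, determined by $i_\ell$, contain $n_1>n_2$ selected points. Then $n_1\ge n_2+2$, and the second half has an unselected point. Each half has diameter $O(\sigma\sigma_\ell)$, and any points outside the group are at distance at least $\sigma_\ell/(2\sigma)$. Moving one selected point from the first half to the second changes the value by

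$$\sigma_\ell^r\big(n_1-1-n_2+O(p\sigma^r+p\sigma^{1-r})\big),$$

which is positive for large $C_1$. The assertion follows by induction on $\ell$.

Second, every position has exactly two selected points. Suppose the counts in one block are $2+\mu_a$, with $\mu\ne0$. Then $\sum_a\mu_a=0$, and $\mu_a\le0$ unless $0\le a\le K$. Let $\chi(a)=\sum_{|j|\le R}|a-j|^r$. This function is even, and

$$\chi(a+1)-\chi(a)=(R+a+1)^r-(R-a)^r,\qquad0\le a<R.$$

Thus $\chi\ge\chi(0)$ at all positions, and $\chi(a)\le\chi(0)+K^2(R-K)^{r-1}$ for $0\le a\le K$.

Compare the selection with one that has two points at every position of this block and is otherwise unchanged. Its value exceeds that of the latter by

$$2\rho^r\sum_a\mu_a\big(\chi(a)-\chi(0)\big)-I(\mu)+O\big(p^2\lambda^r+p^2R\rho\,\sigma_h^{r-1}\big).$$

The first term is at most $2\rho^rK^2(R-K)^{r-1}\sum_a\mu_a^2$. For a suitable $R=K^{O(1)}$, Lemma 4 shows that the first two terms together are at most $-c\rho^r$. The error is much smaller than $\rho^r$ when $C_2$ is large and $\lambda$ is small. This contradicts optimality.

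Third, every anchor is selected. Otherwise, exchanging one of the two points at its position for the anchor gains at least

$$(\lambda/2)^r-(\delta T^{O(1)})^r-Cp\lambda\rho^{r-1}>0 .$$

It remains to evaluate a selection of this form. The Hessian of $\|z\|^r$ at $(t,0)$ is $|t|^{-\alpha}\operatorname{diag}(r(r-1),r)$. Hence the points $v_b$ and $v_{b'}$ chosen at two different positions satisfy

$$\|v_b-v_{b'}\|^r-\|v_b-o_{b'}\|^r-\|o_b-v_{b'}\|^r+\|o_b-o_{b'}\|^r=-r\delta^2\|o_b-o_{b'}\|^{-\alpha}y_by_{b'}+O(\delta^{5/2}T^{O(1)}).$$

Summing and using (11), the selection has value

$$c_1-r\delta^2\mathcal E(y)+O(\delta^{5/2}T^{O(1)}), \tag{12}$$

where $c_1$ is the value of the set of all $a_b$ and $o_b$. For small $\delta$, the error is much smaller than $\delta^2\eta$.

In both cases, Proposition 2 and (9) or (12) place the optimal values of yes-instances and no-instances on opposite sides of a computable threshold, with margin at least $c\delta^2\eta$. All values are at most a constant power of $T$, so the relative margin is at least the inverse of such a power. Finally, we solve (10) or (11) by bisection and round the coordinates and the threshold to $O(\log T)$ bits, which preserves the margin. ∎

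We can now state the lower bounds. Recall that the clique problem is NP-hard, and W[1]-hard with parameter $\kappa$ (Downey and Fellows, 1995). Under ETH, 3-colouring of graphs with $m$ vertices cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Theorem 2.** *Fix a rational $r\in(0,2]$ with $r\ne1$, and consider (PDSP) for rational points in the plane.*

1. *Finding an optimal solution is NP-hard.*
2. *If $r<2$, the problem is W[1]-hard with parameter $p$, and it has no FPTAS unless FPT = W[1].*
3. *If $r<2$ and ETH holds, there is $c>0$ such that no algorithm finds a $(1-\varepsilon)$-optimal solution in time $2^{O(\log^{1+c}(n/\varepsilon))}$ times a polynomial in the input length.*

*Proof.* Suppose $r<2$. For the instance of Proposition 3, a $(1-\varepsilon/2)$-optimal selection decides the clique problem once its value is computed to relative accuracy $\varepsilon/10$. This proves NP-hardness, and also W[1]-hardness since $p=\kappa^{O(1)}$. An FPTAS would decide the clique problem in time $2^{\kappa^{O(1)}}N^{O(1)}$, which proves the rest of assertion 2.

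For assertion 3, take a graph with $m$ vertices and divide its vertices into $\kappa$ nearly equal groups. Form a new graph whose vertices are the proper 3-colourings of single groups, joining two colourings of different groups when they are compatible. It has $N\le\kappa3^{\lceil m/\kappa\rceil}$ vertices, and it has a $\kappa$-clique exactly when the original graph is 3-colourable. Proposition 3 gives

$$\log(n/\varepsilon)=O(\kappa^C+m/\kappa)$$

for some constant $C\ge1$. With $\kappa=\lceil m^{1/(C+1)}\rceil$, this is $O(m^{C/(C+1)})$. For any $c<1/C$, an algorithm as in assertion 3 would therefore decide 3-colouring in time $2^{o(m)}$.

It remains to prove assertion 1 for $r=2$. It is NP-hard to decide whether exactly $m$ of given integers $t_j$ sum to zero, by a standard variant of subset sum. With weights $\psi_j=-mt_j^2$, the weighted problem has objective $-(\sum_{j\in J}t_j)^2$. The lifting (10) applies unchanged for $r=2$. A value of $\Lambda$ with polynomially many bits makes its error less than $1/4$, which completes the reduction. ∎

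**Corollary 1.** *Assume ETH, and fix a rational $r\in(0,2)$ with $r\ne1$. Consider the following promise problem. Given a planar instance of (PDSP), a rational $\vartheta>0$ and an integer $1/\varepsilon$ in unary, decide whether the optimal value is at least $\vartheta$ or less than $(1-\varepsilon)\vartheta$. This problem is neither solvable in polynomial time nor NP-hard.*

*Proof.* A polynomial algorithm would decide 3-colouring in time $2^{o(m)}$, by the reduction used for assertion 3 of Theorem 2. On the other hand, Theorem 1 solves the promise problem in quasi-polynomial time. If the problem were NP-hard, 3-colouring would be solvable in quasi-polynomial time, which also contradicts ETH. ∎

## 4 Conclusions and future work

This paper gave a quasi-polynomial approximation scheme for planar (PDSP) for every rational exponent $r\in(0,2]$, and proved NP-hardness for every such exponent other than one. For $r\notin\{1,2\}$, the dependence on $n/\varepsilon$ is quasi-polynomial and, under ETH, cannot be made polynomial. The upper bound identifies a structural advantage of two coordinates: every optimal selection can be split along a curve covered by logarithmically many pure discs. The lower bound shows that this advantage does not lead to a polynomial exact method for $r\ne1$, whether by cutting planes or otherwise, unless P = NP.

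The results have three limitations. The hardness results say nothing about $r=1$. Algorithm 1 is a complexity result and is not intended as a practical solver. Finally, the exponents $1+c$ and $6$ of the logarithm do not match, and we have not tried to optimize either. Future research should determine the correct exponent, and should examine whether the separators of Proposition 1 can guide branching within a cutting plane method.

## References

Ball, K. (1992). Eigenvalues of Euclidean distance matrices. *Journal of Approximation Theory*, 68, 74–82.

Björck, G. (1956). Distributions of positive mass, which maximize a certain generalized energy integral. *Arkiv för Matematik*, 3, 255–269.

Cevallos, A., Eisenbrand, F., & Morell, S. (2018). Diversity maximization in doubling metrics. arXiv:1809.09521.

Cevallos, A., Eisenbrand, F., & Zenklusen, R. (2016). Max-sum diversity via convex programming. In *Symposium on Computational Geometry*. arXiv:1511.07077.

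Downey, R. G., & Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 109–131.

Emmerich, M. (2026a). Polynomial-time Riesz-energy subset selection for ordered point sets on lines and $\ell_1$-staircases. arXiv:2606.16946.

Emmerich, M. (2026b). Riesz energy subset selection in the Euclidean plane is NP-hard: A reduction from the Ising model on planar cubic graphs. arXiv:2608.23506.

Eremeev, A. V., Kel'manov, A. V., Kovalyov, M. Y., & Pyatkin, A. V. (2019). Maximum diversity problem with squared Euclidean distance. In *Mathematical Optimization Theory and Operations Research*. Springer.

Fekete, S. P., & Meijer, H. (2004). Maximum dispersion and geometric maximum weight cliques. *Algorithmica*, 38, 501–511.

Greengard, L., & Rokhlin, V. (1987). A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 325–348.

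Ibarra, O. H., & Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22, 463–468.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

Kuby, M. J. (1987). Programming models for facility dispersion: The $p$-dispersion and maxisum dispersion problems. *Geographical Analysis*, 19, 315–329.

Kuo, C.-C., Glover, F., & Dhir, K. S. (1993). Analyzing and modeling the maximum diversity problem by zero-one programming. *Decision Sciences*, 24, 1171–1185.

Lipton, R. J., & Tarjan, R. E. (1979). A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 177–189.

Martí, R., Martínez-Gavara, A., Pérez-Peló, S., & Sánchez-Oro, J. (2022). A review on discrete diversity and dispersion maximization from an OR perspective. *European Journal of Operational Research*, 299, 795–813.

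Oliveira, R., & Terhal, B. M. (2008). The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Information and Computation*, 8, 900–924.

Pisinger, D. (2006). Upper bounds and exact algorithms for $p$-dispersion problems. *Computers & Operations Research*, 33, 1380–1398.

Ravi, S. S., Rosenkrantz, D. J., & Tayi, G. K. (1994). Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42, 299–310.

Spiers, S., Bui, H. T., & Loxton, R. (2022). An exact cutting plane method for solving $p$-dispersion-sum problems. arXiv preprint, July 2022.
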